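\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\def \real{\mathbb{R}}
\def \Prob{\mathbb{P}}
\def \Exp{\mathbb{E}}
\def \x{\mathbf{x}}
\def \y{\mathbf{y}}
\def \z{\mathbf{z}}
\def \q{\mathbf{q}}
\def \kt{k_t}
\def \kx{k_x}
\def \Ball{\mathcal{B}}
\def \Flat{\mathcal{F}}
\def \Pow{\mathcal{P}}
\def \K{\mathcal{K}}
\def \Leb{\mathrm{Leb}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The vulnerability of retrieval without regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the relative amount of perturbation that moves a dataset point from one neighbor rank to another.
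This amount is known to converge to a transformed Beta law when the distances to the query have a regularly varying c.d.f.
We remove that assumption and let the query be random.
We find all the joint limit laws and their domains of attraction.
When the query and the data share an arbitrary non-atomic distribution in $\real^d$, the Beta law appears if and only if the intrinsic dimension is an integer and the distribution is asymptotically flat.
On logarithmic average over the dataset size, the Beta law remains a bound: no distribution of the same dimension needs a larger expected perturbation, and there is a uniform gap when the dimension is not an integer.
\end{abstract}

\section{Introduction}
Many systems take a decision from the Nearest Neighbors (NN) of a query in a large collection of feature vectors.
An attacker who changes the rank of one vector may change that decision.
The length of the necessary move, relative to the distance to the query, therefore gauges the security of the search itself, whatever the application built upon it.

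\citet{Amsaleg} relate this quantity to the intrinsic dimensionality of the data, and \citet[Prop.~4.2]{Furon} gives its limit distribution.
Suppose that the distances from a fixed query to the $n$ dataset points are i.i.d., with an absolutely continuous c.d.f. that is regularly varying at $0$ with index $\ell$.
Then the relative amount $\Delta_n$ needed to turn the $\kx$-th neighbor into the $\kt$-th one satisfies
\begin{equation}
\label{eq:Furon}
\Delta_n \to 1-B^{1/\ell}\quad\text{in distribution},\qquad B\sim Beta(\kt,\kx-\kt).
\end{equation}
We call this limit the Beta law of index $\ell$.

Regular variation is much stronger than having dimension $\ell$, and it fails for the simplest fractals.
Moreover, \eqref{eq:Furon} concerns one query, whereas the vulnerability of a system is a statistic over many queries.
Our contribution is a theory for random queries that assumes no regularity of the distances and contains~\eqref{eq:Furon} as a special case.

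Section~\ref{sec:Stat} first gives a bound for finite datasets.
It then shows that the limit laws are generated by stationary random measures on the line, the Beta law coming from the Lebesgue measure (Prop.~\ref{prop:Limits}).
Our main result, Th.~\ref{th:Main}, gives necessary and sufficient conditions for the Beta law.
For queries distributed as the data in $\real^d$, convergence for one single pair of ranks already forces an integer index and flat neighborhoods.
For all the other distributions, Prop.~\ref{prop:Bounds} gives sharp bounds on the cost and on the probability of success of the attack, and Prop.~\ref{prop:Gap} gives a uniform gap in non-integer dimension.
Section~\ref{sec:Examples} shows that new limit laws do occur for self-similar data.
Section~\ref{sec:Discussion} draws a consequence for the estimation of the dimension.

\section{Related Work}

\subsection{Evidence for the Beta Law}
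For a fixed query, the question belongs to the theory of extreme values.
\citet{Smid} prove that the convergence of a quotient of consecutive order statistics to a power law implies regular variation.
\citet{Ipsen} treat the ordered points of a Poisson process.
They obtain the joint limit of all the ratios, and they show that any non-degenerate limit of one ratio implies regular variation.
There is thus no other limit law to be found for a fixed query.
These results do not apply to a random query, where the distances are only conditionally independent.
Indeed, Sect.~\ref{sec:Examples} shows that the converse of \citet{Ipsen} becomes false there.

Random queries are the usual setting in dimension estimation.
\citet{Facco} and \citet{Denti} derive the law of the ratios from a locally homogeneous Poisson model.
\citet{Penrose} justify such models for densities on $C^1$ manifolds.
With their tools, \citet{Ong} prove that an estimator built on the ratios has a universal limit when the density is bounded above and below, and they expect an extension to fractal measures.
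Theorem~\ref{th:Main} is a converse to this line of work.
Corollary~\ref{cor:Ong} shows that the limit of \citet{Ong} does not extend to non-integer dimension.

\subsection{Evidence beyond Regular Variation}
\citet{Cutler} study nearest neighbor distances for a family of fractal distributions.
\citet{delAmo} show through examples and simulations that the invariant measures of many dynamical systems are not regularly varying.
We know of no earlier description of the limit laws of the ratios in this generality, and of no comparison with the Beta law.

Our geometric argument rests on the theorems of \citet{Marstrand} and \citet{Preiss} about uniform measures.
Deducing flatness from the masses of balls is classical when these masses are controlled pointwise or locally uniformly~\citep{Preiss,PTT}.
Here we only control the law of one scalar, averaged over the queries.
We adapt the principle of \citet{Preiss} that a tangent measure may be recentered at any point of its support; see also \citet{Mattila05}.
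The stationarity obtained by averaging over scales is the idea behind tangent measure distributions and the scenery flow~\citep{Morters,Hochman}.

\section{Problem Statement}

\subsection{Definition of the Relative Amount of Perturbation}
Let $D_{1,n}\leq\dots\leq D_{n,n}$ be the sorted distances from a query $\q$ to the dataset points $\x_1,\dots,\x_n$.
Fix two ranks $1\leq\kt<\kx$.
The attacker moves the $\kx$-th neighbor straight towards $\q$ until its distance is $D_{\kt,n}$; ties are resolved in the attacker's favor.
Following \citet{Furon}, we measure the move by $\Delta_n$, and we also use its logarithmic version $L_n$:
\begin{equation}
\Delta_n := 1-\frac{D_{\kt,n}}{D_{\kx,n}},\qquad L_n:=-\log(1-\Delta_n).
\end{equation}
An attack with budget $\delta$ succeeds when $\Delta_n\leq\delta$.
Throughout, $B\sim Beta(\kt,\kx-\kt)$ is independent of the query, and $W:=-\log B$.
The Beta law of index $\ell$ corresponds to the value $W/\ell$ for $L_n$.

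\subsection{Statistical Model}
The whole paper works under the following assumption.
\begin{assumption}
\label{ass:1}
The query $\q$ is random or deterministic.
Given $\q$, the distances of the dataset points are i.i.d., with a c.d.f. $F_\q$ such that $F_\q(0)=0$.
\end{assumption}
The geometric results concern a special case, which is mentioned whenever it is needed.
\begin{assumption}
\label{ass:2}
The points $\q,\x_1,\x_2,\dots$ are i.i.d. with a non-atomic distribution $\mu$ on the Euclidean space $\real^d$.
\end{assumption}
In that case $F_\q(r)=\mu(\Ball(\q,r))$, where $\Ball$ denotes a closed ball.

Let $Q_\q(u):=\inf\{r: F_\q(r)\geq u\}$ for $0<u<1$, and $\varphi_\q(s):=-\log Q_\q(e^{-s})$ for $s>0$.
The function $\varphi_\q$ is finite, non-decreasing and right-continuous.
Let $\nu_\q$ be the measure on $\real$, carried by $(1,+\infty)$, such that $\nu_\q((a,b])=\varphi_\q(b)-\varphi_\q(a)$ for $1\leq a<b$.
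The \emph{profile} of the neighborhood of mass $e^{-s}$ is the measure
\begin{equation}
\nu_{\q,s}(A):=\nu_\q(s+A),\qquad A\subset\real.
\end{equation}
Under Assumption~\ref{ass:2}, the \emph{blow-up} of this neighborhood is the measure
\begin{equation}
\mu_{\q,s}(A):=e^{s}\mu\big(\q+Q_\q(e^{-s})A\big),\qquad A\subset\real^d.
\end{equation}
For $\ell\in\{1,\dots,d\}$, the set $\Flat_\ell$ of \emph{flat} measures consists of the Lebesgue measures of the $\ell$-dimensional linear subspaces, normalized to give mass $1$ to $\Ball(0,1)$.

Measures are locally finite, and they converge in the vague topology.
We fix a bounded metric $\dist$ for this topology.
A family of random measures is tight if and only if their masses on each compact set are tight~\citep[Chap.~4]{Kallenberg}.
A random measure on $\real$ is \emph{stationary} if its law is invariant under translations.
We write $\Leb$ for the Lebesgue measure on $\real$.

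We realize the distances as $Q_\q(U_i)$, where the $U_i$ are i.i.d. uniform on $(0,1)$ and independent of $\q$.
Let $U_{k,n}$ be their order statistics and $S_n:=-\log U_{\kx,n}$.
The ratio $U_{\kt,n}/U_{\kx,n}$ is distributed as $B$ and is independent of $U_{\kx,n}$~\citep[Chap.~2]{David}.
For each $n$, we can therefore write
\begin{equation}
\label{eq:Rep}
L_n=\varphi_\q(S_n+W)-\varphi_\q(S_n),\qquad\text{with $\q$, $S_n$, $W$ independent.}
\end{equation}

\section{Statistics of the Relative Perturbation}
\label{sec:Stat}

\subsection{Finite dataset size}
The dimension alone does not make $\Delta_n$ small at every size $n$ (see Sect.~\ref{sec:Sharp}).
It does so when the orders of magnitude of $n$ receive equal weights.
Let $H_N:=\sum_{n=\kx}^N 1/n$.
We denote by $\bar\Delta_N$, $\bar L_N$ and $\bar S_N$ the variables $\Delta_n$, $L_n$ and $S_n$ taken at an independent random size $n\in\{\kx,\dots,N\}$, drawn with probability $1/(nH_N)$.
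Representation~\eqref{eq:Rep} still holds for them.
If $\Delta_n$ converges in distribution, then $\bar\Delta_N$ has the same limit.

\begin{proposition}
\label{prop:Finite}
Suppose that $F_\q(R)=1$ and $F_\q(r)\leq C(r/R)^\ell$ for all $r>0$, for some positive $R$, $C$ and $\ell$.
Then, for all $N\geq\kx$,
\begin{equation}
\label{eq:Finite}
\Exp[\bar L_N\mid \q,W]\leq \frac{W}{\ell}\left(1+\frac{\log C+W/2}{H_N}\right).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\subsection{Infinite dataset size}
We first find the possible limits and their domains of attraction.

\begin{proposition}
\label{prop:Limits}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The variables $L_n$ converge in distribution to finite limits, jointly for any finite set of pairs of ranks.
\item[(ii)] As $s\to+\infty$, the profile $\nu_{\q,s}$ converges in distribution to a random measure $\xi$.
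\end{itemize}
In that case $\xi$ is stationary, its law is determined by the limits in (i), and
\begin{equation}
\label{eq:General}
\Delta_n\to 1-\exp\big(-\xi((0,-\log B])\big)\quad\text{in distribution},
\end{equation}
with $B$ independent of $\xi$.
Every stationary random measure $\xi$ occurs for some random c.d.f. $F_\q$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The Beta law is the case $\xi=\Leb/\ell$.
Our main result tells exactly when it appears.
The index may depend on the query, so we normalize it away, as \citet{Furon} does in the experiments.

\begin{theorem}
\label{th:Main}
Let $\ell=\ell(\q)\in(0,+\infty)$ be a measurable function of the query.
The following statements are equivalent.
\begin{itemize}
\item[(a)] For one pair of ranks, $(1-\Delta_n)^{\ell}$ converges in distribution to $Beta(\kt,\kx-\kt)$.
\item[(b)] The same holds for every pair of ranks.
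\item[(c)] For every $v>0$, $Q_\q(vu)/Q_\q(u)\to v^{1/\ell}$ in probability as $u\to0^+$.
\end{itemize}
Under Assumption~\ref{ass:2}, they are also equivalent to:
\begin{itemize}
\item[(d)] Almost surely $\ell\in\{1,\dots,d\}$, and $\dist(\mu_{\q,s},\Flat_\ell)\to0$ in probability as $s\to+\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

If $F_\q$ is regularly varying with index $\ell$, then $Q_\q$ is regularly varying with index $1/\ell$~\citep[Th.~1.5.12]{Bingham}.
Hence~\eqref{eq:Furon} follows from (c)$\Rightarrow$(b) for a deterministic query.
In the other direction, (a)$\Rightarrow$(d) reads the local geometry of the data from the limit of one histogram.
It assumes no density, no manifold and no doubling property.

\subsection{Statistics of an Arbitrary Distribution}
We now drop every assumption of convergence.
The role of the index is played by the lower pointwise dimension, which is always defined:
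\begin{equation}
\underline{\ell}(\q):=\liminf_{r\to0^+}\frac{\log F_\q(r)}{\log r}\in[0,+\infty].
\end{equation}
It equals the index when $F_\q$ is regularly varying.

\begin{proposition}
\label{prop:Bounds}
Let $\ell=\ell(\q)\in(0,+\infty)$ be measurable, with $\ell\leq\underline{\ell}(\q)$ almost surely.
For every bounded, continuous, non-decreasing and concave function $h$ on $[0,+\infty)$,
\begin{equation}
\label{eq:Concave}
\limsup_{N\to+\infty}\Exp[h(\bar L_N)]\leq\Exp[h(W/\ell)].
\end{equation}
This gives the following statistics.
\begin{itemize}
\item Expectation:
\begin{equation}
\label{eq:Mean}
\limsup_{N\to+\infty}\Exp[\bar\Delta_N]\leq\Exp\big[1-B^{1/\ell}\big]=1-\Exp\left[\prod_{k=\kt}^{\kx-1}\frac{k\ell}{k\ell+1}\right].
\end{equation}
\item Probability of success: for $0<\delta<1$, and $V$ uniform on $(0,1)$ and independent of $(\q,B)$,
\begin{equation}
\label{eq:Success}
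\liminf_{N\to+\infty}\Prob(\bar\Delta_N\leq\delta)\geq\Prob\big(1-B^{1/(V\ell)}\leq\delta\big).
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:D}.
\end{proof}

A high dimension thus implies vulnerability for every distribution.
Regular variation gives equality in~\eqref{eq:Concave} and~\eqref{eq:Mean}, so it is the best case for the defender in expectation.
For the probability of success, the price of removing it is that $\ell$ becomes $V\ell$.
Section~\ref{sec:Sharp} shows that this is sharp for every $\delta$.

Under Assumption~\ref{ass:2}, the uniform distribution on an $\ell$-dimensional cube attains~\eqref{eq:Mean} when $\ell\in\{1,\dots,d\}$.
For any other $\ell$, no distribution even approaches it.

\begin{proposition}
\label{prop:Gap}
Let $\ell>0$ be a constant outside $\{1,\dots,d\}$.
There exist $\gamma>0$ and $N_0$, depending only on $(d,\ell,\kt,\kx)$, such that for every $\mu$ as in Assumption~\ref{ass:2}:
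\begin{itemize}
\item[(i)] For all $N\geq N_0$, the L\'evy distance between the law of $\bar\Delta_N$ and the Beta law of index $\ell$ is at least $\gamma$.
\item[(ii)] If $\underline{\ell}(\q)\geq\ell$ almost surely, then $\limsup_N\Exp[\bar\Delta_N]\leq\Exp[1-B^{1/\ell}]-\gamma$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:E}.
\end{proof}

The Kolmogorov-Smirnov distance is convex and dominates the L\'evy distance.
Therefore, this distance between the law of $\Delta_n$ itself and the Beta law has a limit superior of at least $\gamma$.

\section{Worked Examples}
\label{sec:Examples}

\subsection{Self-Similar Data}
Let $\psi_1,\dots,\psi_m$, $m\geq2$, be contracting similarities of $\real^d$ with attractor $\Lambda$, and suppose that the pieces $\psi_i(\Lambda)$ are disjoint.
Given positive weights $p_i$ summing to $1$, let $\mu$ be the probability measure such that $\mu=\sum_ip_i\,\mu\circ\psi_i^{-1}$.
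It is non-atomic and its support is $\Lambda$.

\begin{proposition}
\label{prop:SelfSimilar}
Suppose that the numbers $\log p_i$ are not all integer multiples of one real number.
Under Assumption~\ref{ass:2} with this $\mu$, the statements of Prop.~\ref{prop:Limits} hold.
In particular, $\Delta_n$ converges in distribution, without any averaging over $n$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:F}.
\end{proof}

Take the middle-third Cantor set in $\real$ with weights $1/3$ and $2/3$.
Every interval of radius $r\leq1$ centered on this set contains a gap of length at least $r/9$.
The blow-ups thus stay away from $\Flat_1$.
By Th.~\ref{th:Main}, the limit of $\Delta_n$, which exists, is not a Beta law of any index.

\subsection{Sharpness of the Probability of Success}
\label{sec:Sharp}
Fix $\ell$ and $\delta$, and let $a:=-\log(1-\delta)$.
Choose $b>a$, and $\eta>0$ such that $(1-\eta)b>a$.
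Consider a fixed query with
\begin{equation}
\varphi_\q(s)=(1-\eta)\,b\left\lfloor\frac{s}{\ell b}\right\rfloor+\frac{\eta s}{\ell}.
\end{equation}
The data lie in thin shells around $\q$.
The c.d.f. is absolutely continuous, and $\underline{\ell}(\q)=\ell$ because $\varphi_\q(s)=s/\ell+O(1)$.
By~\eqref{eq:Rep}, the attack fails whenever $(S_n,S_n+W]$ contains a multiple of $\ell b$.

The density of $\bar S_N$ is non-increasing and at most $1/H_N$ (see~\eqref{eq:Density}).
Hence $\bar S_N$ modulo $\ell b$ tends to the uniform distribution, and
\begin{equation}
\liminf_N\Prob(\bar\Delta_N>\delta)\geq\Exp\left[\min\left(1,\frac{W}{\ell b}\right)\right].
\end{equation}
As $b$ decreases to $a$, the right-hand side tends to $\Prob(1-B^{1/(V\ell)}>\delta)$.
So~\eqref{eq:Success} cannot be improved.

The same example shows that the averaging cannot be removed.
Along the sizes $n=\lceil e^{j\ell b}\rceil$, the probability that $(S_n,S_n+W]$ contains $j\ell b$ tends to $e^{-1}\sum_{k=\kt}^{\kx-1}1/k!$.
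This lower bound on the probability of failure does not depend on $\ell$, whereas the right-hand side of~\eqref{eq:Success} tends to $1$ as $\ell$ grows.

\section{Discussion}
\label{sec:Discussion}
The attacker may instead push a neighbor away from the query.
The relative amount is then $e^{L_n}-1$, with the two ranks exchanged.
All our statements about the law of $L_n$ apply to this scenario.
The bound on the expectation does not carry over, since $x\mapsto e^x-1$ is not concave.

The same ratios serve to estimate the dimension.
Take each dataset point in turn as a query among the others, and let $Y_n$ be the average of the $n$ resulting values of $-\log L_{n-1}$.
For a density bounded above and below on an $\ell$-dimensional $C^1$ manifold, \citet{Ong} prove that $Y_n\to\log\ell-\Exp[\log W]$ in probability.
On a fractal, this formula overestimates the dimension.

\begin{corollary}
\label{cor:Ong}
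Under Assumption~\ref{ass:2}, suppose that $\mu$ has compact support and that $\mu(\Ball(\z,r))\leq Cr^\ell$ for all $\z$ and $r$, where $\ell>0$ is not an integer.
If $Y_n$ converges in probability to a real constant $c$, then $c\geq\log\ell-\Exp[\log W]+\gamma$, with $\gamma$ as in Prop.~\ref{prop:Gap}.
\end{corollary}
\begin{proof}
For $\epsilon>0$, the average of the $n$ values of $-\log(L_{n-1}+\epsilon)$ is at most $\min(Y_n,-\log\epsilon)$.
Fatou's lemma gives $\liminf_n\Exp[\log(L_n+\epsilon)]\geq-c$, and the same then holds for $\bar L_N$.
By Prop.~\ref{prop:Finite}, $\Exp[\bar L_N]$ is bounded.
So $\bar L_N$ has a limit point $L$ in distribution, with finite mean, and $\log(\bar L_N+\epsilon)$ is uniformly integrable.
Passing to this limit and then letting $\epsilon\to0$ gives $\Exp[\log L]\geq-c$.

By~\eqref{eq:Concave}, $g(a):=\Exp[\min(W/\ell,a)]-\Exp[\min(L,a)]$ is non-negative.
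We use the identities
\begin{equation}
\label{eq:Mixtures}
1-e^{-x}=\int_0^{\infty}\min(x,a)e^{-a}da,\qquad
\log x=\int_0^{\infty}\frac{\min(x,a)-\min(1,a)}{a^2}\,da.
\end{equation}
Since $a^{-2}\geq e^{-a}$, Prop.~\ref{prop:Gap}(ii) yields
\[
\Exp[\log(W/\ell)]-\Exp[\log L]=\int_0^\infty\frac{g(a)}{a^2}\,da\geq\int_0^\infty g(a)e^{-a}da\geq\gamma.\qedhere
\]
\end{proof}

Our results have two limitations.
First, the constant $\gamma$ comes from a compactness argument and is not explicit, and we give no rate in Th.~\ref{th:Main}.
In particular, nothing here conflicts with the good fits that \citet{Furon} reports at finite $n$ with estimated indices.
Second, the integrality of the index depends on the metric.
The uniform distribution on $[0,1]$ with the distance $|x-y|^{1/\ell}$ satisfies (c) for any real $\ell\geq1$.

\section{Conclusion}
The Beta law of \citet{Furon} is one member of the family~\eqref{eq:General} of limit laws.
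For queries distributed as the data in $\real^d$, it describes exactly the asymptotically flat distributions, whose dimension is an integer.
For every other distribution, it bounds the expected perturbation on logarithmic average over the dataset size.
The vulnerability of retrieval in high intrinsic dimension therefore needs no regularity of the data.

\newpage
\appendix

\section{Proof of Proposition~\ref{prop:Finite}}
\label{app:A}
With $u=e^{-s}$, the density of $S_n$ at $s>0$ is $n\binom{n-1}{\kx-1}u^{\kx}(1-u)^{n-\kx}$.
This is $n$ times the probability that the $\kx$-th index $i$ with $U_i\leq u$ equals $n$.
Summing over $n\leq N$ with the weights $1/(nH_N)$ shows that $\bar S_N$ has the density
\begin{equation}
\label{eq:Density}
s\mapsto \Prob(U_{\kx,N}\leq u)/H_N=\Prob(S_N\geq s)/H_N,\qquad s>0.
\end{equation}
Integrating gives $\Exp[S_N]=H_N$.

Rescale the distances so that $R=1$.
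From $u\leq F_\q(Q_\q(u))\leq CQ_\q(u)^\ell$, we get $0\leq\varphi_\q(s)\leq(s+\log C)/\ell$.
For fixed $\q$ and $W=w$, Eqs.~\eqref{eq:Rep} and~\eqref{eq:Density} then give
\begin{align*}
H_N\,\Exp[\bar L_N\mid\q,W=w]&=\Exp\int_0^{S_N}\big(\varphi_\q(s+w)-\varphi_\q(s)\big)ds\\
&=\Exp\int_{S_N}^{S_N+w}\varphi_\q(s)ds-\int_0^w\varphi_\q(s)ds\\
&\leq\frac{w}{\ell}\left(H_N+\frac w2+\log C\right).
\end{align*}

\section{Proof of Proposition~\ref{prop:Limits}}
\label{app:B}
Let $E_1,E_2,\dots$ be independent standard exponential variables, independent of all the random measures below.
Set $G_k:=-\log(E_1+\dots+E_k)$.
The pair $(G_{\kx},G_{\kt})$ is distributed as $(G,G+W)$, where $G$ has the law of $G_{\kx}$ and is independent of $W$.
The pair $(G,W)$ has a positive density on $\real\times(0,+\infty)$.

\begin{lemma}
\label{lem:Spacings}
Let $s_j\to+\infty$.
\begin{itemize}
\item[(1)] If $(L_n)$ is tight for one pair of ranks, then $(\nu_{\q,s_j})$ is tight.
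\item[(2)] Suppose that $\nu_{\q,s_j}\to\xi$ in distribution. Let $t\in\real$ and $n_j:=\lceil e^{s_j+t}\rceil$.
Then $\log(D_{k+1,n_j}/D_{k,n_j})\to\xi((t+G_{k+1},t+G_k])$ in distribution, jointly for any finite set of $k$.
\end{itemize}
\end{lemma}
\begin{proof}
Recall that $-\log(nU_{k,n})\to G_k$ in distribution, jointly for any finite set of $k$.

(1) Let $A>0$ and $n=\lceil e^{s_j}\rceil$.
The event $\{S_n\leq s_j-A,\ S_n+W\geq s_j+A\}$ is independent of $\q$, and its probability tends to $p_A:=\Prob(G\leq-A,\ G+W\geq A)>0$.
On this event, $L_n\geq\nu_{\q,s_j}((-A,A])$.
For large $j$ and all $M$, we get $\Prob(\nu_{\q,s_j}((-A,A])>M)\leq2\Prob(L_n>M)/p_A$.

(2) With probability tending to $1$, the log-ratio is the mass given by $\nu_{\q,s_j}$ to the interval $(-\log U_{k+1,n_j}-s_j,\,-\log U_{k,n_j}-s_j]$.
The endpoints are independent of $\q$ and converge in distribution to $t+G_{k+1}$ and $t+G_k$.
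These limits have densities, so almost surely they are not atoms of $\xi$.
The continuous mapping theorem concludes.
\end{proof}

\paragraph{(ii)$\Rightarrow$(i).}
The profile $\nu_{\q,s+t}$ is a translate of $\nu_{\q,s}$, and both converge to $\xi$. Thus $\xi$ is stationary.
Lemma~\ref{lem:Spacings}(2), with $s_j=\log j$ and $t=0$, gives (i).
The limit of $L_n$ is $\xi((G,G+W])$.
By stationarity it has the law of $\xi((0,W])$, which is~\eqref{eq:General}.

\paragraph{(i)$\Rightarrow$(ii).}
Let $(Z_k)_{k\geq1}$ be the limit of $(\log(D_{k+1,n}/D_{k,n}))_{k\geq1}$.
By Lemma~\ref{lem:Spacings}(1), it suffices to show that the law of $(Z_k)$ determines the law of any subsequential limit $\xi$ of the profiles.
By Lemma~\ref{lem:Spacings}(2), the sequence $(\xi((t+G_{k+1},t+G_k]))_k$ has the law of $(Z_k)$ for \emph{every} $t$.
For $f$ continuous with compact support, the finite sum $\sum_kf(t-\log k)Z_k$ therefore has the law of $\int f_t\,d\xi$, where
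\[
f_t:=\sum_{k\geq1}f(t-\log k)\,\mathbf{1}_{(t+G_{k+1},\,t+G_k]}.
\]
By the law of large numbers, $G_k+\log k\to0$ almost surely.
Hence, almost surely as $t\to+\infty$, $f_t\to f$ uniformly, with supports in a fixed compact set.
So the law of $\int f\,d\xi$ is the limit of the laws of $\sum_kf(t-\log k)Z_k$.
As $f$ varies, this determines the law of $\xi$.

\paragraph{Every stationary $\xi$ occurs.}
Define a random quantile function by $Q_\q(e^{-s}):=\exp(-\xi((0,s]))$.
It is positive, non-decreasing and left-continuous.
The profile $\nu_{\q,s}$ has the law of the restriction of $\xi$ to $(1-s,+\infty)$, so (ii) holds.

\section{Proof of Theorem~\ref{th:Main}}
\label{app:C}
The profile gives to intervals the logarithms of ratios of quantiles. Statement (c) is thus equivalent to
\begin{equation}
\label{eq:ProfileLeb}
\ell(\q)\,\nu_{\q,s}\to\Leb\quad\text{in probability as }s\to+\infty.
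\end{equation}

\subsection{Equivalence of (a), (b) and (c)}
Wiener's theorem is a classical tool for converse results on order statistics~\citep{Smid}.
With a random query it only identifies the mean of the limit profile.
A second moment then removes the randomness.

\begin{lemma}
\label{lem:Rigid}
Let $\xi$ be a random measure independent of $(G,W)$.
If $\xi((t+G,t+G+W])$ has the law of $W$ for every $t\in\real$, then $\xi=\Leb$ almost surely.
\end{lemma}
\begin{proof}
The kernel $K(y):=\Prob(G<y\leq G+W)$ is continuous and positive, with integral $\Exp[W]>0$.
Its Fourier transform at $\theta\neq0$ is
\[
\int K(y)e^{i\theta y}dy=\frac{\Gamma(\kx-i\theta)}{\Gamma(\kx)}\cdot\frac{\Exp[e^{i\theta W}]-1}{i\theta}.
\]
It does not vanish, because $\Gamma$ has no zero and $W$ has a density.
By Wiener's theorem, the translates of $K$ span a dense subspace of $L^1(\real)$.

Let $m(A):=\Exp[\xi(A)]$.
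Taking expectations in the hypothesis gives $\int K(y-t)\,m(dy)=\Exp[W]$ for all $t$.
Since $K$ is bounded below on $[0,1]$, we have $\sup_tm([t,t+1])<+\infty$.
For $f$ continuous with compact support, the function $g(t):=\int f(y-t)\,(m-\Leb)(dy)$ is thus bounded and continuous.
By Fubini's theorem, for all $t$,
\[
\int K(v)g(t+v)\,dv=\int f(z)\int K(y-t-z)\,(m-\Leb)(dy)\,dz=0.
\]
Hence $g=0$, and so $m=\Leb$.

The variable $Z:=\xi((G,G+W])$ then satisfies $\Exp[Z\mid G,W]=W$.
It has the law of $W$, so
\[
\Exp[(Z-W)^2]=\Exp[Z^2]-\Exp[W^2]=0.
\]
Since $(G,W)$ has a positive density, almost surely $\xi((a,b])=b-a$ for almost all $a<b$.
This implies $\xi=\Leb$.
\end{proof}

Raising the distances to the power $\ell(\q)$ preserves Assumption~\ref{ass:1}, and it multiplies $L_n$ and the profiles by $\ell(\q)$.
For this part of the proof, we may thus take $\ell=1$.
If (a) holds, the profiles are tight by Lemma~\ref{lem:Spacings}(1).
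By Lemma~\ref{lem:Spacings}(2), every subsequential limit satisfies the hypothesis of Lemma~\ref{lem:Rigid}.
This proves~\eqref{eq:ProfileLeb}, hence (c).
Proposition~\ref{prop:Limits} with $\xi=\Leb$ gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is trivial.

\subsection{Preliminaries on Blow-ups}
For $\ell\geq0$, let $\Pow_\ell$ be the set of measures $\sigma$ on $\real^d$ such that $\sigma(\Ball(0,\rho))=\rho^\ell$ for all $\rho>0$.
Let $\Pow:=\bigcup_{\ell>0}\Pow_\ell$.
The set $\Pow\cup\Pow_0$ is closed: along a convergent sequence, the masses of $\Ball(0,2)$ are bounded, so a subsequence of the exponents converges.

For $\ell>0$, a measure $\sigma\in\Pow_\ell$ is called \emph{$\ell$-uniform} if $\sigma(\y+\cdot)\in\Pow_\ell$ for all $\y\in\supp\sigma$.
It is enough to check that $\sigma(\y+\cdot)\in\Pow\cup\Pow_0$.
Indeed, $(\rho-\|\y\|)^\ell\leq\sigma(\Ball(\y,\rho))\leq(\rho+\|\y\|)^\ell$ for large $\rho$, which identifies the exponent.

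We use the following published results.
\begin{itemize}
\item[(R1)] If an $\ell$-uniform measure exists on $\real^d$, then $\ell\in\{1,\dots,d\}$~\citep{Marstrand}; see \citet[Chap.~3]{DeLellis}.
\item[(R2)] If $\sigma$ is $\ell$-uniform, then $R^{-\ell}\sigma(R\,\cdot)$ converges as $R\to+\infty$ to an $\ell$-uniform measure $\zeta$. If $\zeta$ is flat, then $\sigma$ is flat~\citep{Preiss}; see \citet[Props.~6.16, 6.18, 6.19]{DeLellis}.
\item[(R3)] A measure on a linear subspace that gives all the balls of equal radius the same positive finite mass is a multiple of the Lebesgue measure~\citep[Th.~3.4]{Mattila}.
\item[(R4)] There is a constant $C_d$ such that, for any probability measure $\mu$ on $\real^d$, any Borel set $A$ and any $\eta>0$, the points $\z$ satisfying $\mu(A\cap\Ball(\z,r))>\eta\,\mu(\Ball(\z,r))$ for some $r>0$ form a set of $\mu$-measure at most $C_d\,\mu(A)/\eta$~\citep[Th.~2.19]{Mattila}.
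\end{itemize}

By the definition of the quantiles, for $0<v<e^s$,
\begin{equation}
\label{eq:Inverse}
\frac{Q_\q(ve^{-s})}{Q_\q(e^{-s})}\leq\rho\quad\Longleftrightarrow\quad v\leq\mu_{\q,s}(\Ball(0,\rho)).
\end{equation}
Consider any sequence of measures, queries and levels $s\to+\infty$.
By~\eqref{eq:Inverse}, the ratio of quantiles tends to $v^{1/\ell}$ for all $v$ if and only if the mass of the ball tends to $\rho^\ell$ for all $\rho$.
Also, the triangle inequality gives
\begin{equation}
\label{eq:Lipschitz}
|Q_\q(u)-Q_\z(u)|\leq\|\q-\z\|.
\end{equation}

The next lemma transfers a closed property of a limit blow-up from the origin to every point of its support.

\begin{lemma}
\label{lem:Recenter}
For each $j$, let $\mu_j$ be a non-atomic distribution on $\real^d$ and $\ell_j$ a positive measurable function. Let $s_j\to+\infty$.
Write $\nu^j_\z$ and $\sigma^j_\z$ for the profile and the blow-up of $\mu_j$ at the point $\z$ and level $s_j$.
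Suppose that, for $\z$ drawn from $\mu_j$,
\[
\ell_j(\z)\nu^j_\z\to\Leb\ \text{ in probability},\qquad\sigma^j_\z\to\sigma\ \text{ in distribution}.
\]
Let $\K$ be a closed set of measures such that $\sigma\in\Pow\cap\K$ almost surely.
Then, almost surely, $\sigma(\y+\cdot)\in\K$ for all $\y\in\supp\sigma$.
\end{lemma}
\begin{proof}
There are positive numbers $\epsilon_j\to0$ such that the sets
\[
A_j:=\big\{\z:\ \dist(\ell_j(\z)\nu^j_\z,\Leb)\leq\epsilon_j,\ \dist(\sigma^j_\z,\K)\leq\epsilon_j\big\}
\]
satisfy $\mu_j(A_j)\geq1-\epsilon_j$.
Let $A_j'$ be the set of the points $\z$ such that $\mu_j(\Ball(\z,r)\setminus A_j)\leq\sqrt{\epsilon_j}\,\mu_j(\Ball(\z,r))$ for all $r>0$.
By (R4), $\mu_j(A'_j)\to1$.

It suffices to prove the conclusion for a fixed measure $\tau\in\Pow_\ell$, $\ell>0$, lying in the support of the law of $\sigma$.
By the portmanteau theorem, each open neighborhood of $\tau$ contains a blow-up $\sigma^j_\z$ with $\z\in A'_j$, for all large $j$.
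So there are deterministic points $\q_j\in A_j'$ such that $\tau_j:=\sigma^j_{\q_j}\to\tau$.
Below, the quantiles are those of $\mu_j$. Let $r_j:=Q_{\q_j}(e^{-s_j})$.

Take $\y\in\supp\tau$.
The $\tau_j$-mass of any open ball around $\y$ has a positive limit inferior.
In contrast, the image of $\real^d\setminus A_j$ under $\z\mapsto(\z-\q_j)/r_j$ has $\tau_j$-mass $O(\sqrt{\epsilon_j})$ in $\Ball(0,\|\y\|+1)$.
Hence there are points $\z_j\in A_j$ such that $\y_j:=(\z_j-\q_j)/r_j\to\y$.

We now compare the scales at $\z_j$ and at $\q_j$.
Set $\rho_j(t):=Q_{\z_j}(e^{t-s_j})/r_j$.
Since $\tau_j\to\tau\in\Pow_\ell$, Eqs.~\eqref{eq:Inverse} and~\eqref{eq:Lipschitz} give, for every $t$,
\begin{equation}
\label{eq:Radii}
\limsup_j|\rho_j(t)-e^{t/\ell}|\leq\|\y\|.
\end{equation}
Since $\z_j\in A_j$, we also have, for $t>0$,
\[
\frac{\log(\rho_j(t)/\rho_j(0))}{\log(\rho_j(2t)/\rho_j(t))}=\frac{\nu^j_{\z_j}((-t,0])}{\nu^j_{\z_j}((-2t,-t])}\to1.
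\]
For large fixed $t$, the denominator is bounded in $j$ by~\eqref{eq:Radii}.
Therefore $\rho_j(0)=(1+o(1))\,\rho_j(t)^2/\rho_j(2t)$.
By~\eqref{eq:Radii} again, every limit point of $\rho_j(0)$ equals $1+O(e^{-t/\ell})$.
Letting $t\to+\infty$ shows that $\rho_j(0)\to1$.

Finally, $\sigma^j_{\z_j}=\tau_j(\y_j+\rho_j(0)\,\cdot)\to\tau(\y+\cdot)$.
This limit is in $\K$, because $\z_j\in A_j$ and $\K$ is closed.
\end{proof}

\subsection{Equivalence of (c) and (d)}
Assume (d).
Any sequence of levels tending to infinity has a subsequence along which $\dist(\mu_{\q,s},\Flat_\ell)\to0$ almost surely.
Since $\Flat_\ell$ is a compact subset of $\Pow_\ell$, we get $\mu_{\q,s}(\Ball(0,\rho))\to\rho^\ell$ for all $\rho$ along this subsequence.
Then~\eqref{eq:Inverse} gives (c).

Assume (c).
By~\eqref{eq:Inverse}, $\mu_{\q,s}(\Ball(0,\rho))\to\rho^{\ell(\q)}$ in probability for every $\rho$.
So any sequence of levels tending to infinity has a subsequence $(s_j)$ along which $(\ell(\q),\mu_{\q,s_j})$ converges in distribution to a pair $(\ell,\sigma)$.
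Testing against radial functions shows that $\sigma\in\Pow_\ell$ almost surely.
To obtain (d), it suffices to prove that, almost surely, $\ell\in\{1,\dots,d\}$ and $\sigma\in\Flat_\ell$.

\paragraph{The index is an integer.}
By~\eqref{eq:ProfileLeb}, Lemma~\ref{lem:Recenter} applies with $\mu_j=\mu$ and $\K=\Pow\cup\Pow_0$.
Thus $\sigma$ is almost surely $\ell$-uniform, and $\ell\in\{1,\dots,d\}$ by (R1).

\paragraph{The limit is flat.}
Uniform measures need not be flat, so a second step is required.
Let $\zeta$ be the random measure associated with $\sigma$ by (R2).
As a limit of the dilations of $\sigma$, it satisfies $\zeta(R\,\cdot)=R^\ell\zeta$ for all $R>0$.

We claim that $\zeta$ is also a limit in distribution of blow-ups of $\mu$.
For fixed $t>0$,
\[
\mu_{\q,s_j-t}=e^{-t}\mu_{\q,s_j}(R_j\,\cdot),\qquad R_j:=\frac{Q_\q(e^{t-s_j})}{Q_\q(e^{-s_j})},
\]
and $R_j\to e^{t/\ell(\q)}$ in probability by (c).
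So $\mu_{\q,s_j-t}$ converges in distribution to $e^{-t}\sigma(e^{t/\ell}\,\cdot)$.
This measure tends to $\zeta$ almost surely as $t\to+\infty$.
A diagonal argument gives levels $s'_j\to+\infty$ such that $\mu_{\q,s_j'}\to\zeta$ in distribution.

Apply Lemma~\ref{lem:Recenter} along $(s_j')$ with
\[
\K:=\bigcup_{\alpha\geq0}\big\{\tau\in\Pow_\alpha:\ \tau(R\,\cdot)=R^\alpha\tau\ \text{ for all }R>0\big\}.
\]
This set is closed, for the same reason as $\Pow\cup\Pow_0$.
We find that, almost surely, $\supp\zeta$ is invariant under the dilations centered at any of its points.
It then contains the line through any two of its points.
As it contains $0$, it is a linear subspace.
By (R3), $\zeta$ is a multiple of the Lebesgue measure of this subspace, whose dimension must be $\ell$.
So $\zeta$ is flat, and $\sigma$ is flat by (R2).

\section{Proof of Proposition~\ref{prop:Bounds}}
\label{app:D}
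Fix $\q$ with $\ell\leq\underline{\ell}(\q)$, and let $0<\ell'<\ell$.
Then $F_\q(r)\leq r^{\ell'}$ for all small $r$.
Choose $R$ such that $F_\q(R)>0$, and replace each distance by its minimum with $R$.
The new c.d.f. satisfies the hypothesis of Prop.~\ref{prop:Finite} with exponent $\ell'$ and some constant $C$.
The replacement changes $L_n$ only if $D_{\kx,n}>R$, so it changes $\bar L_N$ with a probability tending to $0$.
Jensen's inequality given $W$, the bound~\eqref{eq:Finite} and dominated convergence give
\[
\limsup_N\Exp[h(\bar L_N)\mid\q]\leq\Exp[h(W/\ell')].
\]
Let $\ell'$ increase to $\ell$, and integrate over $\q$ with Fatou's lemma. This proves~\eqref{eq:Concave}.

The choice $h(x)=1-e^{-x}$ gives~\eqref{eq:Mean}, since $\Exp[B^\alpha]=\prod_{k=\kt}^{\kx-1}k/(k+\alpha)$ for $\alpha>0$.
For~\eqref{eq:Success}, let $a=-\log(1-\delta)$ and $h(x)=\min(1,x/a)$.
Then $\Prob(\bar\Delta_N>\delta)\leq\Exp[h(\bar L_N)]$, while
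\[
\Exp[h(W/\ell)]=\Prob\left(V<\frac{W}{\ell a}\right)=\Prob\big(1-B^{1/(V\ell)}>\delta\big).
\]

\section{Proof of Proposition~\ref{prop:Gap}}
\label{app:E}

\subsection{Distance to the Beta Law}
Suppose that (i) fails for every $\gamma$ and $N_0$.
Then there are non-atomic distributions $\mu_j$ and sizes $N_j\to+\infty$ such that $\bar L_{N_j}$, computed under $\mu_j$, converges in distribution to $W/\ell$.
Let $\xi_j$ be the profile of $\mu_j$ at a query drawn from $\mu_j$ and at the independent random level $\bar S_{N_j}$.

The density~\eqref{eq:Density} is non-increasing and at most $1/H_N$.
Hence $\bar S_{N_j}\to+\infty$ in probability.
Also, the laws of $\bar S_{N_j}$ and $\bar S_{N_j}+t$ are within total variation distance $|t|/H_{N_j}$.
The same is then true of $\xi_j$ and its translate by $t$.

By~\eqref{eq:Rep}, $\bar L_{N_j}\geq\xi_j((0,W])$, with equality when $\bar S_{N_j}\geq1$, and $W$ is independent of $\xi_j$.
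Therefore, for $A,M>0$,
\[
\Prob\big(\xi_j((-A,A])>M\big)\leq\frac{A}{H_{N_j}}+\frac{\Prob(\bar L_{N_j}>M)}{\Prob(W\geq2A)}.
\]
So $(\xi_j)$ is tight, and every subsequential limit $\xi$ is stationary.
Almost surely, neither $0$ nor $W$ is an atom of $\xi$.
Thus $\xi((0,W])$ has the law of $W/\ell$.
By stationarity, Lemma~\ref{lem:Rigid} applies to $\ell\xi$.
It follows that $\Exp[\dist(\ell\xi_j,\Leb)]\to0$.

The level is independent of the query and tends to infinity in probability.
We can therefore choose deterministic levels $s_j\to+\infty$ at which $\ell$ times the profile of $\mu_j$ tends to $\Leb$ in probability.
By~\eqref{eq:Inverse}, the blow-ups at these levels are tight, and any subsequential limit is almost surely in $\Pow_\ell$.
Lemma~\ref{lem:Recenter} with $\K=\Pow\cup\Pow_0$ shows that this limit is $\ell$-uniform.
This contradicts (R1).
So (i) holds with some $\gamma_0>0$ and $N_0$.

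\subsection{Expectation}
Let $\mathcal{L}$ be the set of the laws of variables $\Delta=1-e^{-L}\in[0,1]$ that are at L\'evy distance at least $\gamma_0$ from the Beta law of index $\ell$ and that satisfy
\[
g(a):=\Exp[\min(W/\ell,a)]-\Exp[\min(L,a)]\geq0\qquad\text{for all }a>0.
\]
This set does not depend on $\mu$.
It is compact, because $\min(L,a)$ is a continuous function of $\Delta$ on $[0,1]$.
By (i) and~\eqref{eq:Concave}, it contains every limit point of the laws of $\bar\Delta_N$.

By the first identity in~\eqref{eq:Mixtures},
\[
\Exp[1-B^{1/\ell}]-\Exp[\Delta]=\int_0^{\infty}g(a)e^{-a}da.
\]
If this vanished for a law in $\mathcal{L}$, the continuous function $g$ would be zero.
Taking right derivatives would give $\Prob(L>a)=\Prob(W/\ell>a)$ for all $a>0$, which is excluded.
The left-hand side is thus continuous and positive on the compact set $\mathcal{L}$, so it is bounded below by some $\gamma_1>0$.
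We take $\gamma:=\min(\gamma_0,\gamma_1)$.

\section{Proof of Proposition~\ref{prop:SelfSimilar}}
\label{app:F}
We follow the renewal method of \citet{Lalley}.
Let $\alpha_i$ be the ratio of $\psi_i$, and $c_i:=-\log p_i$.
Let $\eta>0$ be smaller than all the distances between the pieces $\psi_i(\Lambda)$.
By compactness, $u_0:=\inf_{\q\in\Lambda}F_\q(\eta)>0$.

If $\q=\psi_i(\q')$ with $\q'\in\Lambda$, then $F_\q(r)=p_iF_{\q'}(r/\alpha_i)$ for $r\leq\eta$.
Hence $Q_\q(u)=\alpha_iQ_{\q'}(u/p_i)$ for $u<u_0$.
With $s_0:=1+\max(-\log u_0,c_1,\dots,c_m)$, this reads
\begin{equation}
\label{eq:Renewal}
\nu_\q(A)=\nu_{\q'}(A-c_i)\qquad\text{for all Borel }A\subset(s_0,+\infty).
\end{equation}
Iterating~\eqref{eq:Renewal} gives $\nu_\q((s,s+1])\leq\sup_{\z\in\Lambda}\nu_\z((1,s_0+1])$ for all $s$ and all $\q\in\Lambda$.
This bound is finite, since $\z\mapsto Q_\z(u)$ is positive, and continuous by~\eqref{eq:Lipschitz}.
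So the profiles are tight.

Let $f\geq0$ be continuous with compact support, and $g(s):=1-\Exp[\exp(-\int f\,d\nu_{\q,s})]$.
The function $g$ is bounded and continuous, and it vanishes near $-\infty$.
A query drawn from $\mu$ can be written $\psi_I(\q')$, where $I$ has the law $(p_i)$ and $\q'\sim\mu$ is independent of $I$.
By~\eqref{eq:Renewal}, the continuous function $z(s):=g(s)-\sum_ip_i\,g(s-c_i)$ has compact support.
The distribution giving weight $p_i$ to $c_i$ is non-arithmetic.
The key renewal theorem~\citep[Sect.~XI.1]{Feller} then gives
\[
\lim_{s\to+\infty}g(s)=\frac{\int z(t)\,dt}{\sum_ip_ic_i}.
\]
The profiles are tight and their Laplace functionals converge, so they converge in distribution.
This is statement (ii) of Prop.~\ref{prop:Limits}.

\end{document}
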